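# An Output-Polynomial Construction of the Mixed Integer Value Function for a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Ralphs and Hassanzadeh described the value function of a mixed integer linear optimization problem (MILP) as a minimum of restrictions in which all integer variables are fixed. They also gave a construction algorithm that is finite under a boundedness assumption. We remove that assumption and bound the running time. For a rational MILP in standard form with value zero at the origin, let $N_k$ be the least number of affine subspaces of dimension at most $k$ that together contain an optimal integer part for every feasible right-hand side. This number is finite whenever $k$ is at least the number of constraints. For fixed $k$ and finite $N_k$, we construct such a family of subspaces, and hence the entire value function, in time polynomial in $N_k$ and the input length. The numbers of integer and continuous variables are arbitrary, and no oracle is used. Unless P = NP, this is impossible when $k$ is part of the input.

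## 1 Introduction

In stochastic and bilevel optimization, one MILP must often be solved for many right-hand sides. It is then natural to construct its value function once and reuse it. A description of this function may be exponentially large, so the most one can ask of a construction algorithm is that it be fast whenever a short description exists. In this paper, we give such an algorithm for problems with a fixed number of constraints, and more generally for descriptions whose pieces have a fixed number of integer variables.

Let $I=\{1,\dots,r\}$, with $r\ge1$, index the integer variables and $C=\{r+1,\dots,n\}$ the continuous ones. The data are $A\in\mathbb Q^{m\times n}$ and $c\in\mathbb Q^n$. Subscripts select columns or components, and $e_j$ is the $j$th unit vector. The value function is

$$
z(b)=\min\{c_I^\top x+c_C^\top y:\ A_Ix+A_Cy=b,\ x\in\mathbb Z_+^I,\ y\in\mathbb R_+^C\},\qquad b\in\mathbb R^m, \tag{MVF}
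$$

with $z(b)=\infty$ if there is no feasible solution. Our only standing assumption is $z(0)=0$, without which every feasible instance is unbounded. Since the data are rational, all finite minima below are attained (Meyer, 1974; Blair and Jeroslow, 1977).

Let $z_C$ be the value function of the linear optimization problem (LP) obtained by setting $x=0$. Fixing the integer part at $x$ gives the *continuous restriction*

$$
\bar z(b;x)=c_I^\top x+z_C(b-A_Ix).
$$

Ralphs and Hassanzadeh (2014, Theorem 1) identify a minimal family of these functions whose minimum is $z$. It is indexed by a subset $B_{min}$ of $B_I=A_I\mathbb Z_+^I$. Their Theorem 4 constructs a possibly larger family by solving a sequence of nonconvex mixed integer problems, and proves termination when $B_I$ is bounded.

Without additional bounds, however, $B_I$ is bounded only if $A_I=0$. Moreover, finitely many continuous restrictions suffice only if $z=z_C$ (Proposition 1). Their running example suggests what to do instead.

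**Example 1.** Let

$$
z(b)=\min\{3x_1+\tfrac72x_2+3x_3+6y_1+7y_2:\ 6x_1+5x_2-4x_3+2y_1-7y_2=b,\ x\in\mathbb Z_+^3,\ y\in\mathbb R_+^2\}.
$$

Infinitely many integer parts are needed to describe $z$. As Example 4 shows, they all lie on six lines: the $x_3$-axis and the lines $\{x_2=i,\ x_3=0\}$ for $i=0,\dots,4$. Thus $z$ is the minimum of six value functions with one integer variable each. ■

**Definition 1.** The *affine restriction* to a rational affine subspace $L\subseteq\mathbb R^I$ is

$$
\bar z(b;L)=\min\{\bar z(b;x):x\in L\cap\mathbb Z_+^I\}.
$$

A *$k$-representation* is a finite family $\mathcal L$ of such subspaces, each of dimension at most $k$, with $z(b)=\min_{L\in\mathcal L}\bar z(b;L)$ for all $b\in\mathbb R^m$. We write $N_k$ for the least size of a $k$-representation, and set $N_k=\infty$ if there is none.

Our main result, Theorem 2, is that for fixed $k$ and finite $N_k$, a $k$-representation can be computed in time polynomial in $N_k$ and the input length. Since $N_m$ is always finite, this covers every problem (MVF) with a fixed number of constraints. The algorithm is not told $N_k$, and it needs no assumption of boundedness, pointedness, or uniqueness of optimal solutions.

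The paper is organized as follows. After reviewing related work in Section 2, we discuss the existence of $k$-representations in Section 3. Section 4 puts the problem in a normal form. In Section 5, we single out a set of *standard* integer parts and show in Theorem 1 that it yields a representation only polynomially larger than the smallest one. Section 6 presents the algorithm. It also shows that, when zero is the only optimal solution for $b=0$, the first $t$ points of $B_{min}$ can be found by solving at most $rt^2$ LPs, for any $m$. Section 7 proves that the dimension must be fixed unless P = NP.

## 2 Related Work

Closed forms for the value function were found by Blair and Jeroslow (1982) in the pure integer case and by Blair (1995) in the mixed case. Finite descriptions of optimal integer solutions for all right-hand sides originate with Gomory (1969) and Wolsey (1981). Closest to Definition 1 are the *standard pairs* of Sturmfels et al. (1995), which Hoşten and Thomas (1999) used to cover the optimal solutions of a pure integer problem by translated coordinate subspaces. Proposition 2 below is a routine mixed integer version of this finiteness. Recently, Eisenbrand and Rothvoss (2025) and Ligthart (2026) showed that pure integer value functions extend to convex functions on each residue class of a suitable modulus. Their bounds depend on the dimensions and the magnitude of the coefficients. Polynomial-time methods are known when the number of variables is fixed (De Loera et al., 2004; Eisenbrand and Shmonin, 2008).

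For pure integer problems on a bounded domain, constructions have been developed by Kong et al. (2006), Trapp et al. (2013), and Brown et al. (2020), and in the recent article *Construction of value functions of integer programs with finite domain*. For mixed problems, Fallah et al. (2024) extended the method of Ralphs and Hassanzadeh to allow constraints with fixed right-hand sides. They assume a bounded feasible region and also solve nonlinear mixed integer subproblems. We know of no earlier construction of (MVF) whose running time is polynomial in the size of a smallest representation.

Several of our tools are borrowed. Optimal solutions under a fixed tie-breaking order form a downward closed set (Thomas, 1995), and Trapp et al. (2013) prove a similar property for level-set minimal vectors. Generating such a set in increasing order is the principle behind knapsack recursions (Gilmore and Gomory, 1966) and the Gröbner basis conversion of Faugère et al. (1993). Counting the elements of a semigroup by the length of their longest expression is familiar from Hilbert functions of semigroup rings. What we add is the comparison with an arbitrary representation in Theorem 1, and the truncated search that turns it into a time bound.

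## 3 The Affine Restriction

A family of subspaces represents $z$ exactly when its union contains the integer part of an optimal solution for every feasible $b$. Many kinds of description therefore bound $N_k$ from above. For instance, suppose that an optimal integer part is always given by one of $N$ formulas, each affine in $k$ quantities computed from $b$, such as its components or rounded linear forms. Then $N_k\le N$, however complicated the regions on which the formulas apply.

We use the theorem of Lenstra (1983) that a rational MILP with a fixed number of integer variables, and any number of continuous variables and constraints, is solvable in polynomial time. We also use the polynomial solvability of LPs and the polynomial computability of the Hermite normal form (Schrijver, 1986). The latter parametrizes $L\cap\mathbb Z^I$ by at most $\dim L$ integer variables. For fixed $k$ and rational $b$, a $k$-representation can thus be evaluated in time polynomial in its length and that of $b$.

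The first result explains why subspaces of positive dimension are needed.

**Proposition 1.** *$N_0$ is finite if and only if $z=z_C$.*

*Proof.* If $z=z_C$, the origin alone is a $0$-representation. Conversely, take a $0$-representation and $j\in I$. Since $z(tA_j)\le tc_j$ for all $t\in\mathbb Z_+$, one point $u$ of the representation satisfies

$$
c_I^\top u+z_C(tA_j-A_Iu)\le tc_j
$$

for infinitely many $t$. The epigraph of $z_C$ is a closed cone, so dividing by $t$ and passing to the limit gives $z_C(A_j)\le c_j$. By subadditivity, $z_C(b)\le z_C(A_Ix)+z_C(b-A_Ix)\le\bar z(b;x)$ for every $x\in\mathbb Z^I_+$. Hence $z=z_C$. ■

**Proposition 2.** *If $k\ge\operatorname{rank}A_I$, then $N_k$ is finite. If, in addition, $A_I$ is integral with entries of absolute value at most $a$, where $a\ge1$, then*

$$
N_k\le (r+1)^m\,(2r\,m!\,a^{m+1}+1)^m .
$$

*Proof.* Scaling the rows does not change $N_k$, so we may assume that $A_I$ is integral. Let $\Delta=m!\,a^m$. By Cramer's rule, every dependent set of columns of $A_I$ supports a nonzero integer vector $v$ with $A_Iv=0$ and $\|v\|_\infty\le\Delta$.

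For feasible $b$, let $x$ be the lexicographically least optimal integer part, and let $F=\{j:x_j\ge\Delta\}$. Suppose that $F$ supported such a $v$. Then $x+v$ and $x-v$ would both be feasible with the same continuous part, hence both optimal, and one would be lexicographically smaller than $x$. So $|F|\le\operatorname{rank}A_I$.

Thus $x\in u+\mathbb R^F$ for some $u\in\mathbb Z_+^I$ that vanishes on $F$ and has entries below $\Delta$, and these subspaces represent $z$. Among those with the same $F$ and the same $A_Iu$, it suffices to keep one that minimizes $c_I^\top u$. There are at most $(r+1)^m$ choices of $F$ and $(2ra\Delta+1)^m$ choices of $A_Iu$. ■

We will also use the following elementary fact.

**Remark 1.** An affine subspace of dimension $d$ in $\mathbb R^p$ contains at most $(s+1)^d$ points of $\{0,\dots,s\}^p$, because its projection onto some $d$ coordinates is injective. In particular, finitely many proper affine subspaces cannot cover $\mathbb Z_+^p$.

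## 4 A Normal Form

The algorithm examines integer parts in order of increasing cost, which requires the costs to be positive. In this section, we make as many costs positive as possible and show that the remaining variables generate a group.

Since $z(0)=0$ and the data are rational, the LP $\min\{c^\top w:Aw=0,\ w\ge0\}$ has value zero. By strict complementarity, it has an optimal solution $w$ and a dual solution $\nu$, with $A^\top\nu\le c$, such that $w_j>0$ if and only if $A_j^\top\nu=c_j$. Such a pair can be found in polynomial time by linear optimization. We scale $w$ to be integral and denote its support by $Z$.

Replacing $c$ by a positive multiple of $c-A^\top\nu$ changes neither the optimal solutions nor the $k$-representations. From now on, we therefore assume that

$$
c\in\mathbb Z^n,\qquad c_j=0\ \text{ for } j\in Z,\qquad c_j>0\ \text{ for } j\notin Z .
$$

Write $I_0=I\cap Z$, $C_0=C\cap Z$, $J=I\setminus Z$, and $D=C\setminus Z$. We call the problem *pointed* if $Z=\emptyset$, which means that zero is the only optimal solution for $b=0$. In that case, the objects defined next reduce to $G=\{0\}$ and $\rho=\delta=0$.

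Let $K$ be the cone and $V$ the linear space generated by the columns of $A_{C_0}$. Let $\pi$ be the orthogonal projection onto $V^\perp$. By rationality, $\Lambda=\pi A_{I_0}\mathbb Z^{I_0}$ is a lattice, whose rank we denote by $\rho$. Define

$$
G=\Lambda+V,\qquad \delta=\begin{cases}\rho&\text{if }K=V,\\ \rho+1&\text{otherwise.}\end{cases}
$$

For $X\subseteq\mathbb R^{I_0}$, let

$$
R(X)=A_{I_0}(X\cap\mathbb Z_+^{I_0})+K.
$$

This is the set of right-hand sides that the variables in $Z$ can supply with an integer part in $X$. Clearly $R(X)\subseteq G$. The next lemma says that $\delta$ is exactly the dimension needed to supply all of $G$.

**Lemma 1.**

*(a) One can compute in polynomial time a family $\mathcal W$ of at most $\rho+1$ rational linear subspaces of $\mathbb R^{I_0}$, each of dimension at most $\delta$, such that $G=\bigcup_{W\in\mathcal W}R(W)$.*

*(b) If $G$ is covered by finitely many translates $t_i+R(X_i)$, where the $X_i$ are nonempty affine subspaces, then $\dim X_i\ge\delta$ for some $i$.*

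*Proof.* (a) The Hermite normal form gives $v^1,\dots,v^\rho\in\mathbb Z^{I_0}$ whose images under $\pi A_{I_0}$ form a basis of $\Lambda$. Put $v^0=-(v^1+\dots+v^\rho)$. Since $Aw=0$, we have $\pi A_{I_0}w_{I_0}=0$. By adding multiples of $w_{I_0}$, we can thus make $v^0,\dots,v^\rho$ nonnegative without changing their images.

These images sum to zero. Hence every point of $\Lambda$ is a nonnegative integer combination of them in which some coefficient is zero: take any integer combination and subtract the smallest coefficient from all coefficients. Every $g\in G$ can therefore be written as $A_{I_0}v+A_{C_0}y$, where $v$ is such a combination of $v^0,\dots,v^\rho$ and $y$ is real.

If $K=V$, we can choose $y\ge0$, and we let $\mathcal W$ consist of the spaces $\operatorname{span}\{v^i:i\ne l\}$ for $l=0,\dots,\rho$. Otherwise, we add a large integer multiple of $(w_{I_0},w_{C_0})$ to $(v,y)$ to make $y$ nonnegative. The single space $\operatorname{span}\{v^1,\dots,v^\rho,w_{I_0}\}$, which contains $v^0$, then suffices.

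(b) For $\lambda\in\Lambda$, let $X_i^\lambda=\{v\in X_i:\pi(t_i+A_{I_0}v)=\lambda\}$. The set $\lambda+V$ is covered by the sets $t_i+A_{I_0}v+K$ with $v\in X_i^\lambda$, so some $X_i^\lambda$ is nonempty. If $K\ne V$, then $K$ lies in a half-space of $V$, and finitely many translates of $K$ cannot cover $\lambda+V$. In that case, some $X_i^\lambda$ is infinite. In both cases, we can choose an index $i(\lambda)$ for which $X_{i(\lambda)}^\lambda$ is nonempty and has dimension at least $\delta-\rho$.

By Remark 1, applied in the coordinates of a basis of $\Lambda$, some index $i$ is chosen for a set of points $\lambda$ of affine dimension $\rho$. On $X_i$, the affine map $v\mapsto\pi(t_i+A_{I_0}v)$ then has an image of dimension at least $\rho$ and fibers of dimension at least $\delta-\rho$. Hence $\dim X_i\ge\delta$. ■

By part (a), the variables in $Z$ supply exactly the elements of the group $G$, at no cost. Consequently,

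$$
z(b)=\min_{x\in\mathbb Z_+^J}\ \{c_J^\top x+\phi(b-A_Jx)\},\qquad\text{where}\quad \phi(d)=\min\{c_D^\top y:\ y\in\mathbb R_+^D,\ d-A_Dy\in G\}. \tag{4.1}
$$

The function $\phi$ is nonnegative and subadditive, and it vanishes on $G$. For a pointed problem, $J=I$ and $\phi=z_C$.

## 5 A Finite Characterization of the MILP Value Function

We now select a set of vectors $x$ that suffices in (4.1) and compare it with an arbitrary $k$-representation. The difficulty is that the representation may use optimal solutions quite different from ours. We overcome this by breaking ties in favor of *long* vectors.

Order $\mathbb Z_+^J$ by writing $x'\prec x$ if the vector

$$
(c_J^\top x',\ -\|x'\|_1,\ x')
$$

is lexicographically smaller than the corresponding vector for $x$. This total order is preserved when the same vector is added to both sides. Since $c_J>0$, each point has finitely many predecessors, and $u\le x$ implies $u\preceq x$.

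**Definition 2.** Let $x,x'\in\mathbb Z_+^J$.

- $x'$ *dominates* $x$ if $c_J^\top x'+\phi(A_Jx-A_Jx')\le c_J^\top x$.
- $x'$ is *equivalent* to $x$, written $x'\sim x$, if $c_J^\top x'=c_J^\top x$ and $A_J(x-x')\in G$.
- $x$ is *standard* if no $x'\prec x$ dominates it. The set of standard points is denoted by $S$.

The origin is standard, and equivalent points dominate each other. By subadditivity of $\phi$, domination is transitive. For the same reason, if $x'$ dominates $x$, then the term of $x'$ in (4.1) is at most that of $x$ for every $b$.

**Lemma 2.**

*(a) If $x\in S$, $u\in\mathbb Z_+^J$, and $u\le x$, then $u\in S$.*

*(b) Every $x\in\mathbb Z_+^J$ is dominated by a standard point $x'\preceq x$. Hence every feasible $b$ has an optimal solution whose $J$-part is standard.*

*(c) If $x\in S$ and $g\in G$, then every optimal solution for $b=A_Jx+g$ has $D$-part zero and $J$-part equivalent to $x$. In particular, $z(b)=c_J^\top x$.*

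*(d) If $x\in S$ and $x'\sim x$, then $\|x'\|_1\le\|x\|_1$. Distinct standard points are not equivalent.*

*Proof.* (a) If $u'\prec u$ dominated $u$, then $u'+(x-u)\prec x$ would dominate $x$.

(b) The point $x$ dominates itself. The least point that dominates $x$ is standard, by transitivity.

(c) Let $x'$ and $y$ be the $J$-part and $D$-part of an optimal solution. Since $z(b)\le c_J^\top x$, we have

$$
c_J^\top x'+c_D^\top y\le c_J^\top x,\qquad A_J(x-x')-A_Dy\in G .
$$

So $x'$ dominates $x$. As $x$ is standard, $x\preceq x'$, and therefore $c_J^\top x\le c_J^\top x'$. Because $c_D>0$, this forces $y=0$ and $x'\sim x$.

(d) The point $x'$ dominates $x$, so $x\preceq x'$. The costs are equal, and thus $\|x'\|_1\le\|x\|_1$. If $x'$ is also standard, then $x'\preceq x$ as well, so $x'=x$. ■

For pointed problems, $S$ recovers the description of Ralphs and Hassanzadeh (2014). They define $B_{min}$ as a minimal set $B'\subseteq B_I$ for which

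$$
z(b)=\inf_{\hat b\in B'}\{z(\hat b)+z_C(b-\hat b)\}\quad\text{for all feasible }b. \tag{5.1}
$$

**Proposition 3.** *If the problem is pointed, then $B_{min}$ exists and is unique, and $x\mapsto A_Ix$ is a bijection from $S$ onto $B_{min}$.*

*Proof.* By Lemma 2(b) and (c), the set $A_IS$ satisfies (5.1). By (c) and (d), the map is injective on $S$.

Now let $B'\subseteq B_I$ satisfy (5.1), and let $b=A_Ix$ with $x\in S$. Since $c>0$, the sublevel sets of $z$ are bounded. As $B_I$ lies in a lattice and $z_C\ge0$, the infimum in (5.1) is attained at some $\hat b\in B'$. Adding optimal solutions for $z(\hat b)$ and $z_C(b-\hat b)$ gives an optimal solution for $b$. Its continuous part is zero by Lemma 2(c), so $\hat b=b$. Hence $A_IS\subseteq B'$. ■

**Example 2.** Proposition 3 can fail without pointedness. Consider $z(b)=\min\{x-y:-x+y=b,\ x\in\mathbb Z_+,\ y\ge0\}$, which is Example 14 of Ralphs and Hassanzadeh (2014). A subset of $B_I=\{0,-1,-2,\dots\}$ satisfies (5.1) exactly when it is infinite, so there is no minimal one. Nevertheless, $N_1=1$. Here $J=\emptyset$, $\rho=0$, and $\delta=1$. ■

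To obtain a finite description from $S$, we truncate it. For an integer $\theta\ge1$, let $S_\theta=S\cap[0,\theta]^J$. For an integer point $u\in[0,\theta]^J$, let

$$
F_\theta(u)=\{j\in J:u_j=\theta\},\qquad P_\theta(u)=\{x\in\mathbb R^J:x_j=u_j\text{ for all }j\notin F_\theta(u)\}.
$$

Thus a coordinate that reaches $\theta$ is set free. Finally, let

$$
\mathcal L_\theta=\{P_\theta(u)\times W:\ u\in S_\theta,\ W\in\mathcal W\},
$$

a family of subspaces of $\mathbb R^I=\mathbb R^J\times\mathbb R^{I_0}$.

**Theorem 1 (Finite Representation).** *Suppose that $N=N_k$ is finite. Put $\kappa=k-\delta$ and $\theta^*=(k+1)^kN$. Then $\kappa\ge0$, and the following hold.*

*i. For every integer $s\ge0$, at most $N(s+1)^\kappa$ standard points satisfy $\|x\|_1\le s$.*

*ii. No standard point has more than $\kappa$ coordinates of value at least $\theta^*$.*

*iii. For every integer $\theta\ge1$, we have $|S_\theta|\le N(r\theta+1)^k$, $|\mathcal L_\theta|\le(k+1)|S_\theta|$, and*

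$$
z(b)=\min_{L\in\mathcal L_\theta}\bar z(b;L)\quad\text{for all }b\in\mathbb R^m .
$$

*If $\theta\ge\theta^*$, then $\mathcal L_\theta$ is a $k$-representation.*

*Proof.* Let $L_1,\dots,L_N$ be a $k$-representation, and let $P_i$ be the projection of $L_i$ onto $\mathbb R^J$. We first claim that for each $x\in S$, there are $i$ and $x'\sim x$ with $x'\in P_i$ and $\dim P_i\le\kappa$.

Let $g\in G$. Some $L_i$ contains the integer part $(x',v)$ of an optimal solution for $A_Jx+g$. By Lemma 2(c), $x'\sim x$ and the $D$-part of this solution is zero. Hence

$$
g\in A_J(x'-x)+R(X_{i,x'}),\qquad\text{where } X_{i,x'}=\{v\in\mathbb R^{I_0}:(x',v)\in L_i\}.
$$

By Lemma 2(d), only finitely many pairs $(i,x')$ occur as $g$ ranges over $G$. By Lemma 1(b), one of them has $\dim X_{i,x'}\ge\delta$. For this pair, $x'\in P_i$ and

$$
\dim P_i=\dim L_i-\dim X_{i,x'}\le\kappa .
$$

This proves the claim. Applying it to $x=0$ shows that $\kappa\ge0$.

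(i) Assign to each standard $x$ with $\|x\|_1\le s$ a point $x'$ as in the claim. By Lemma 2(d), the assignment is injective and $x'\in\{0,\dots,s\}^J$. By Remark 1, each $P_i$ of dimension at most $\kappa$ contains at most $(s+1)^\kappa$ such points.

(ii) Suppose that a standard point has $\kappa+1$ coordinates of value at least $s$. By Lemma 2(a), all $(s+1)^{\kappa+1}$ points of $\{0,\dots,s\}^J$ supported on these coordinates are standard. They have length at most $(\kappa+1)s$, so (i) gives

$$
(s+1)^{\kappa+1}\le N\big((\kappa+1)s+1\big)^\kappa\le N(\kappa+1)^\kappa(s+1)^\kappa .
$$

Therefore $s<\theta^*$.

(iii) The bound on $|S_\theta|$ follows from (i) with $s=r\theta$. The bound on $|\mathcal L_\theta|$ follows from $\rho\le\delta\le k$.

Let $b$ be feasible. By Lemma 2(b), it has an optimal solution whose $J$-part $x$ is standard. By Lemma 1(a), the $I_0$-part can be chosen in some $W\in\mathcal W$. Define $u_j=\min\{x_j,\theta\}$ for $j\in J$. Then $u\in S_\theta$ by Lemma 2(a), and $x\in P_\theta(u)$. So a member of $\mathcal L_\theta$ contains an optimal integer part, which proves the formula. If $\theta\ge\theta^*$, then by (ii) every member has dimension at most $\kappa+\delta=k$. ■

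The preference for long vectors matters, as the next example shows.

**Example 3.** Consider $\min\{\sum_{j=1}^r2^{j-1}x_j:\sum_{j=1}^r2^{j-1}x_j=b,\ x\in\mathbb Z_+^r\}$. Every feasible solution is optimal, and $N_1=1$. With our order, $S$ consists of the nonnegative integer points of the $x_1$-axis. Had we preferred short vectors, we would have obtained $\{0,1\}^{r-1}\times\mathbb Z_+$, which cannot be covered by fewer than $2^{r-1}$ lines. ■

## 6 Output-Polynomial Algorithm for Construction

It remains to compute $S_\theta$. Deciding directly whether a point $x$ is standard would require a MILP in all the integer variables. We avoid this by examining points in increasing order. If $x$ is not standard, then a smaller standard point dominates it, and that point lies in a subspace $P_\theta(u)$ that has already been found. For each such $u$, we ask whether the following system has a solution $(x',y)$:

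$$
\begin{aligned}
&x'\in P_\theta(u)\cap\mathbb Z_+^J,\qquad y\in\mathbb R_+^D,\qquad x'\prec x,\\
&A_J(x-x')-A_Dy\in G,\qquad c_J^\top x'+c_D^\top y\le c_J^\top x .
\end{aligned}\tag{SP}
$$

Membership in $G=\Lambda+V$ is expressed using $\rho$ integer variables and further continuous ones. The condition $x'\prec x$ is a union of $|J|+2$ linear systems, one for each position at which the lexicographic comparison may be decided. The compared quantities are integers, so strict inequalities can be written as weak ones. Thus (SP) amounts to at most $r+2$ mixed integer feasibility problems, each with $|F_\theta(u)|+\rho$ integer variables.

Since $\theta^*$ is unknown, we find a suitable threshold by doubling.

**Algorithm**

**Initialize:** Compute the normal form of Section 4. Set $\kappa=k-\delta$ and $\theta=1$.

**Start a pass:** Set $U=\emptyset$ and $Q=\{0\}$.

**while** $Q\ne\emptyset$ **do**

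- Remove the $\prec$-least point $x$ from the set $Q$.
- If (SP) is feasible for some $u\in U$, *reject* $x$.
- Otherwise, if $|F_\theta(x)|>\kappa$, *abandon* the pass, double $\theta$, and start a new pass.
- Otherwise, *accept* $x$: add it to $U$, and add $x+e_j$ to $Q$ for each $j\in J$ with $x_j<\theta$.

**end while**

**return** $\{P_\theta(u)\times W:u\in U,\ W\in\mathcal W\}$.

**Lemma 3.** *When $x$ is removed from $Q$, we have $U=\{u\in S_\theta:u\prec x\}$, and $x$ is rejected if and only if it is not standard. A completed pass ends with $U=S_\theta$.*

*Proof.* Every point added to $Q$ is larger than the point just removed. Within a pass, points are therefore removed in strictly increasing order. The origin comes first and is accepted. Consider a later point $x$, and assume that all earlier decisions were correct. Then $U\subseteq\{u\in S_\theta:u\prec x\}$.

Suppose that the inclusion is strict, and let $u\ne0$ be the least missing point. Choose $j$ with $u_j>0$. By Lemma 2(a) and minimality, $u-e_j\in U$, so $u$ was added to $Q$. As $u\prec x$, it was removed before $x$ and accepted, a contradiction. The same argument gives $U=S_\theta$ when $Q$ becomes empty.

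A solution of (SP) provides a point $x'\prec x$ that dominates $x$, so a standard $x$ is not rejected. Conversely, if $x$ is not standard, Lemma 2(b) gives a standard $x'\prec x$ that dominates it. Let $u_j=\min\{x'_j,\theta\}$. Then $u\in S_\theta$ and $u\preceq x'\prec x$, so $u\in U$. Since $x'\in P_\theta(u)$, the system (SP) is feasible for this $u$. ■

**Theorem 2 (Output-Polynomial Construction).** *Fix $k\ge0$. Let $A$ and $c$ be rational, with $z(0)=0$ and $N_k<\infty$, and put*

$$
M=(2r)^k(k+1)^{k^2}N_k^{\,k+1}.
$$

*The algorithm returns a $k$-representation with at most $(k+1)M$ members. It solves $O(r^2M^2\log(2M))$ mixed integer feasibility problems, each with at most $k$ integer variables. Its total running time is polynomial in $N_k$ and the encoding length of $(A,c)$.*

*Proof.* By Lemma 3, a pass is abandoned only at a standard point with more than $\kappa$ coordinates equal to $\theta$. By Theorem 1(ii), this cannot happen once $\theta\ge\theta^*$. Hence every pass has $\theta\le2\theta^*-1$, and there are $O(\log(2M))$ passes. By Theorem 1(iii), every pass satisfies

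$$
|S_\theta|\le N_k(2r\theta^*)^k=M .
$$

A pass thus accepts at most $M$ points and examines at most $1+rM$. Each examined point requires at most $M$ systems (SP), and each system requires at most $r+2$ feasibility problems.

An accepted point $u$ has $|F_\theta(u)|\le\kappa$, so these problems have at most $\kappa+\rho\le k$ integer variables. Their encoding length is polynomial in the input length and $\log\theta$. Lenstra's theorem gives the time bound.

The last pass ends with $U=S_\theta$, so the output is $\mathcal L_\theta$. By Theorem 1(iii), it represents $z$ and has at most $(k+1)M$ members. As the pass was not abandoned, each member has dimension at most $\kappa+\delta=k$. ■

Combining Theorem 2 with Proposition 2 gives the result announced in the title.

**Corollary 1.** *Fix $m$. For every rational problem (MVF) with $m$ constraints and $z(0)=0$, an $m$-representation can be computed in time polynomial in $N_m$ and the input length. If $A_I$ is integral, this time is also polynomial in the input length and the largest absolute entry of $A_I$.*

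**Example 4.** The problem of Example 1 is pointed, and $z_C(d)=\max\{3d,-d\}$. The origin dominates $e_1+e_3$ and $e_2+e_3$, and $4e_1$ dominates $5e_2$. By Lemma 2(a),

$$
S\subseteq\{x\in\mathbb Z_+^3:x_1=x_2=0\}\cup\{x\in\mathbb Z_+^3:x_2\le4,\ x_3=0\}.
$$

To see that equality holds, it suffices to check that $(0,0,x_3)$ and $(x_1,4,0)$ are uniquely optimal for their own right-hand sides. For the first, add $3b/4$ to the objective, which leaves $x_3$ with cost zero and every other variable with positive cost. For the second, subtract $b/2$. The integer costs become $(0,1,5)$, and $z_C(d)$ becomes $\max\{5d/2,-3d/2\}$. A different solution of cost at most $4$ would have $x_3=0$ and $x_2=4-i$ with $1\le i\le4$. Its continuous part would supply an amount congruent to $-i$ modulo $6$, at a cost of at least $\min\{3i/2,\,5(6-i)/2\}>i$, which is impossible.

With $k=1$, the passes with $\theta=1,2,4$ are abandoned at $(\theta,\theta,0)$. The pass with $\theta=8$ returns the six lines of Example 1, together with finitely many points lying on them. ■

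When there are no ties, the size of the output can be brought close to the minimum.

**Corollary 2.** *In the setting of Theorem 2, suppose also that the problem is pointed and has a unique optimal solution for each $b\in B_{min}$. Then a $k$-representation of size $O(N_k\log(2rN_k))$ can be computed in time polynomial in $N_k$ and the input length.*

*Proof.* By Lemma 2(b) and (c), Proposition 3, and uniqueness, a family of subspaces represents $z$ if and only if it covers $S$.

For any $\tau\ge1$, a family of at most $\tau$ affine subspaces that covers $S_\tau$ also covers $S$. Otherwise, the least uncovered $x\in S$ has some $x_j\ge\tau+1$. The standard points $x-e_j,\dots,x-(\tau+1)e_j$ are covered, two of them by the same subspace. That subspace then contains $x$, a contradiction.

Let $\theta$ be the final threshold of the algorithm, and put $\tau=\max\{\theta,|\mathcal L_\theta|\}$. A pass with threshold $\tau$ is not abandoned, since truncating a standard point with $k+1$ coordinates equal to $\tau$ would give a point of $S_\theta$ with $k+1$ coordinates equal to $\theta$. This pass computes $S_\tau$, whose size is polynomial in $r$ and $N_k$ by Theorem 1(iii).

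Now cover $S_\tau$ greedily by affine hulls of at most $k+1$ of its points. There are polynomially many such hulls, and $N_k$ of them suffice. The greedy cover thus has at most $(1+\ln|S_\tau|)N_k$ members (Chvátal, 1979). Return the smaller of this cover and $\mathcal L_\theta$. If the cover is returned, it has at most $\tau$ members and therefore covers $S$. ■

Ralphs and Hassanzadeh (2014, Section 7) observed that generating their minimal set exactly appears to be difficult. The search above does so with LPs alone, for any number of constraints.

**Corollary 3.** *Suppose that the problem is pointed, with $m$ arbitrary.*

*i. The set $B_{min}$ can be listed without repetition so that the first $t$ points require at most $rt^2$ LPs, each of size polynomial in the input length and $\log t$.*

*ii. If $A\ge0$ and $h\in\mathbb Q_+^m$, then $B_{min}\cap[0,h]$ can be computed with at most $r\,|B_{min}\cap[0,h]|^2$ such LPs. This set satisfies (5.1) for all feasible $b\in[0,h]$.*

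*Proof.* (i) Run one pass with $\theta=\infty$ and $\kappa=0$, so that $P_\theta(u)=\{u\}$. The proof of Lemma 3 is unchanged. Each point has finitely many predecessors, so every point of $S$ is eventually accepted. For $u\in U$, the condition $u\prec x$ holds automatically, and (SP) is a single LP. Up to the $t$th acceptance, at most $rt$ nonzero points are examined. Each has length at most $t$ and is compared with at most $t$ accepted points. Now apply Proposition 3.

(ii) Add to $Q$ only points of $X=\{x\in\mathbb Z_+^I:A_Ix\le h\}$. Since $A\ge0$, the set $X$ is downward closed and contains every point that dominates one of its members. The proof of Lemma 3 thus applies with $S\cap X$ in place of $S_\theta$. This set is in bijection with the finite set $B_{min}\cap[0,h]$, and the LPs are counted as in (i). Finally, every feasible integer part for $b\le h$ lies in $X$, so the last assertion follows from Lemma 2(b) and (c). ■

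## 7 Limits of the Construction

The degree of the polynomial in Theorem 2 grows with $k$. We show that no single polynomial bound can hold for all $k$ unless P = NP, even when $k=m$.

**Theorem 3 (Hardness in Variable Dimension).** *Unless P = NP, no algorithm computes an $m$-representation in time polynomial in $N_m$ and the input length when $m$ is part of the input. This holds even for pointed problems.*

*Proof.* We use the NP-complete subset sum problem: given positive integers $s_1,\dots,s_q$ and $t$, decide whether some subset of the $s_i$ sums to $t$. Let $\ell$ be the encoding length of the instance, and put $\sigma=1+t+\sum_is_i$. Consider the following problem in nonnegative integer variables $x_0,\dots,x_{q+1}$ and nonnegative continuous variables $y_i^\pm$:

$$
\begin{aligned}
\min\ \ & qx_0+\sum_{i=1}^{q+1}(y_i^++y_i^-)\\
\text{s.t.}\ \ & x_0+2x_i+y_i^+-y_i^-=b_i,\qquad i=1,\dots,q,\\
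& tx_0+\sum_{i=1}^qs_ix_i+\sigma x_{q+1}+y_{q+1}^+-y_{q+1}^-=b_{q+1}.
\end{aligned}
$$

The columns of $x_1,\dots,x_{q+1}$ are linearly independent, and all other variables have positive cost, so the problem is pointed. Our MILP consists of $\ell$ copies on disjoint sets of rows and variables. It has $m=\ell(q+1)$ constraints.

Within one copy, suppose that we remove a unit of $x_0$ and add $v\in\mathbb Z^{q+1}$ to $(x_1,\dots,x_{q+1})$. The least cost of supplying the difference with continuous variables is

$$
f(v)=\sum_{i=1}^q|1-2v_i|+\Big|t-\sum_{i=1}^qs_iv_i-\sigma v_{q+1}\Big| .
$$

Each of the first $q$ terms is at least one. By the choice of $\sigma$, we have $f(v)\le q$ if and only if $v_1,\dots,v_q\in\{0,1\}$, $v_{q+1}=0$, and $\sum_is_iv_i=t$.

If the subset sum instance is solvable, then every unit of $x_0$ can be exchanged for such a $v\ge0$ without increasing the cost. The $m$-dimensional subspace on which $x_0=0$ in every copy then represents $z$, so $N_m=1$.

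Suppose that the instance is not solvable. In one copy, take an integer part $x$ with $x_0\in\{0,1\}$, and let $b$ be the right-hand side it supplies. We claim that $(x,0)$ is the unique optimal solution. Any solution $(x',y')$ of cost at most $qx_0$ has $x_0'\le x_0$. If $x_0'=x_0$, then $y'=0$, and $x'=x$ by linear independence. Otherwise, $x_0=1$ and $x_0'=0$, and the vector $v$ with $v_i=x_i'-x_i$ satisfies $f(v)\le q$, which is impossible.

An $m$-representation of the whole MILP must therefore cover $\mathbb Z_+^m\times\{0,1\}^\ell$, where the last $\ell$ coordinates are the copies of $x_0$. By Remark 1, for each $\varepsilon\in\{0,1\}^\ell$, one of its members contains $\mathbb R^m\times\{\varepsilon\}$ and hence equals it. Thus $N_m\ge2^\ell$.

Now run the supposed algorithm for the number of steps it is allowed when $N_m=1$. This number is polynomial in $\ell$, so for large $\ell$ it is too small to write down $2^\ell$ subspaces. The algorithm then halts within this time exactly when the subset sum instance is solvable, which gives P = NP. ■

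## 8 Conclusion

Allowing a few integer variables to remain free turns the discrete description of Ralphs and Hassanzadeh (2014) into a finite one on all of $\mathbb R^m$. For rational data and a fixed number of constraints, such a description can be constructed in time polynomial in the input length and the least possible number of pieces. The reason is that longest optimal solutions form a downward closed set whose growth is controlled by every representation of the value function.

Our analysis requires all right-hand sides to vary. Constraints with fixed right-hand sides, including fixed upper bounds on the variables, can destroy the downward closure of Lemma 2(a), so the setting of Fallah et al. (2024) is not covered. Two further questions remain open. Theorem 3 does not exclude a running time of the form $f(k)$ times a polynomial of fixed degree, and we do not know whether Corollary 2 holds in the presence of ties.
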